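# How nonconvex must a contraction-based predictive control cost be?

Claude

*Autonomous unpublished manuscript*

## Abstract

Contraction-based Model Predictive Control (MPC) relies on a function $\Gamma$ that can be reduced by a factor $\gamma$ within $N$ steps, and takes the minimum of the costs of $N$ candidate horizons. We ask which functions of these costs can replace the minimum. For $N\ge2$, we show that a discounted harmonic mean with exponent $p$ gives a smooth stabilizing MPC of fixed horizon $N$ whenever $\gamma^p<(N-1)^{N-1}/N^N$. The contracting trajectories must be admissible, and their cost must be small near the origin. With tightened constraints and an explicit bound on the perturbations, the controller is recursively feasible and input-to-state stable.

The threshold is sharp among all continuous increasing costs whose sublevel sets are convex in the $(-p)$-th powers of the candidate costs. Beyond it, a single planar plant defeats all of them. For horizon $mN$, we determine the least admissible exponent exactly when $N=2$, and asymptotically in $m$ for every $N$. It is always positive, so no fixed horizon makes convex increasing costs work for all contractive plants.

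## 1 Introduction

MPC solves a finite-horizon optimal control problem at every sampling instant and applies the first input of the solution. Stability is usually obtained from a terminal set and a control Lyapunov function, which can be hard to construct for nonlinear systems. Contraction-based MPC, in the form proposed by Alamir [1] and extended to perturbed systems by Polver, Limon, Previdi and Ferramosca [2], needs only a positive definite function that can be contracted within a short horizon. In exchange, the horizon becomes an integer decision variable.

Both papers offer a two-stage algorithm that avoids this variable. It retains a nonsmooth minimum and a changing horizon, and Section 5.2 shows that it can fail to converge.

Other approaches use longer horizons or further assumptions. For additive costs, the horizon estimates of [3, 4] grow with the transient cost of controlling the plant. Terminal weights and tails improve these estimates or the certified regions [5, 6], but still depend on that transient. Finite-step control Lyapunov functions are used in [7] with multi-step feedback, shrinking horizons or a sufficiently long fixed horizon, while [8] applies a variable number of inputs at each iteration. Short fixed horizons are obtained in [9] when the origin is reachable within the horizon. In [10] they give practical stability when a steady state of lower cost is reachable.

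In this work we keep the candidate costs of [2] and ask how far the function that combines them must be from convex. We show that the minimum can be smoothed without lengthening the horizon. We then identify the least nonconvexity, on a scale defined in Section 2.2, that works for all contractive plants at that horizon, and quantify its decrease with the horizon. The lower bounds concern costs built from the given $\Gamma$ and stage cost.

Several ingredients have precedents. The harmonic mean is the familiar log-sum-exp smoothing in logarithmic coordinates. An MPC that postpones its maneuver forever was exhibited for economic costs in [11], and discounting is used against this behavior in [12]. Our lower bounds build on Grüne's use of linear inequalities and worst-case plants [3], which we extend to nonlinear costs by a fixed-point argument. Convexity after a change of variables is classical [13], and the constraint tightening is taken from [2].

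Section 2 states the problem. Section 3 presents the controller, and Section 4 the bounds on nonconvexity. Section 5 contains two case studies. Proofs are collected in the Appendix.

### Notation

The symbols $\oplus$ and $\ominus$ denote the Minkowski sum and the Pontryagin difference. The classes $\mathcal K$ and $\mathcal K_\infty$ are the usual ones. Inequalities and powers of vectors are taken componentwise, with $0^{-p}=\infty$ and $\infty^{-p}=0$ for $p>0$. The probability simplex of $\mathbb R^M$ is $\Delta$. Minimizers are always global.

## 2 Preliminaries

### 2.1 Problem formulation

Consider the system

$$x(k+1)=f(x(k),u(k),w(k)),\qquad x(k)\in\mathcal X\subseteq\mathbb R^n,\quad u(k)\in\mathcal U,\quad w(k)\in\mathcal W,$$

with a stage cost $\ell(x,u)$ and a contractive function $\Gamma(x)$.

**Assumption 1 (Regularity).** The functions $f,\ell,\Gamma$ are defined for all $x\in\mathbb R^n$ and are continuous. The sets $\mathcal U$ and $\mathcal W\ni0$ are compact. Either $\mathcal X$ is a compact neighborhood of the origin, or $\mathcal X=\mathbb R^n$ and $\mathcal W=\{0\}$. There are $\alpha,\bar\alpha\in\mathcal K_\infty$ such that

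$$\ell(x,u)\ge\alpha(\|x\|),\qquad \alpha(\|x\|)\le\Gamma(x)\le\bar\alpha(\|x\|).$$

Given $x$ and $\mathbf u=(u_0,u_1,\dots)$, let $\hat x_j$ be the prediction with $\hat x_0=x$ and $w=0$, and let $J_q=\sum_{j<q}\ell(\hat x_j,u_j)$. Throughout, $N\ge2$ and $\gamma\in(0,1)$. Unless stated otherwise, the prediction horizon is $M=mN$ for an integer $m\ge1$.

**Definition 1 (Contractive plants).** The class $\mathcal C(N,\gamma)$ consists of the data satisfying Assumption 1 with $\mathcal X=\mathbb R^n$ and $\mathcal W=\{0\}$ for which some $L<\infty$ has the following property. For every $x$ there are $q\in\{1,\dots,N\}$ and $\mathbf u\in\mathcal U^q$ such that

$$\Gamma(\hat x_q)\le\gamma\Gamma(x),\qquad J_q\le L\Gamma(x).$$

After normalizing the weight of $\Gamma$, the cost of the candidate horizon $q$ is

$$c_q=\Gamma(\hat x_q)+\theta J_q.\tag{1}$$

The variable-horizon controllers of [1, 2] minimize $\min_qc_q$ over $\mathbf u$, with a weight $\theta$ that is updated online.

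### 2.2 A scale of nonconvexity

**Definition 2 (Aggregators and their order).** An *aggregator* is a continuous function $\Phi:(0,\infty)^M\to\mathbb R$ such that $\Phi(c)<\Phi(c')$ whenever $c_q<c'_q$ for all $q$. It has *order* $p>0$ if $r\mapsto\Phi(r^{-1/p})$ has convex sublevel sets.

Aggregators are nondecreasing by continuity. The power mean inequality then shows that order $p$ implies every larger order. It also shows that an aggregator that is quasiconvex in $c$, or in $\log c$, has every positive order. Weighted sums, maxima and products are examples. The minimum has no finite order.

**Remark 1.** The order bounds negative curvature. Let $\Phi$ be positive, twice differentiable and homogeneous of degree one. Put $F(y)=\log\Phi(e^y)$ and $a=\nabla F$. Order $p$ means that $\Phi(r^{-1/p})^{-p}$ is concave, which by differentiation is equivalent to

$$\nabla^2F\succeq-p\,(\operatorname{diag}a-aa^\top).$$

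An aggregator defines a fixed-horizon MPC, which minimizes $\Phi(c_1,\dots,c_M)$ over $\mathcal U^M$ and applies $u_0$. At the origin, we let it apply an input that keeps the state there.

**Definition 3 (Critical order).** An order $p$ is *sufficient* if every plant in $\mathcal C(N,\gamma)$ admits a weight $\theta>0$ and an aggregator of order $p$ under which all closed-loop solutions converge to the origin. The infimum of the sufficient orders is $p^*(N,m,\gamma)$.

Both the weight and the aggregator may be tailored to the plant.

## 3 The proposed fixed-horizon MPC

We first introduce the ingredients needed for constraints and perturbations, and then state the controller and its properties.

### 3.1 Robust design of the controller

Given $x,\mathbf u,w$, let $x^+=f(x,u_0,w)$. Let $\mathbf u^+$ be $(u_1,\dots,u_{M-1})$ followed by any input, and let $\hat x_j^+$ be the nominal prediction from $x^+$ under $\mathbf u^+$.

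**Assumption 2 (Tubes and penalties).** There are compact sets with $\mathcal R(0)=\{0\}$ and $\mathcal F(j)\oplus\mathcal R(j)\subseteq\mathcal R(j+1)$ such that, for $0\le j<M$ and $w\in\mathcal W$,

$$\hat x_j^+-\hat x_{j+1}\in\mathcal F(j)\quad\text{whenever }\hat x_i\in\mathcal X\ominus\mathcal R(i)\text{ for }0\le i\le j+1.$$

The penalties $P_1,\dots,P_M:\mathbb R^n\to[0,\infty]$ are lower semicontinuous. Each $P_j$ is infinite outside $\mathcal X\ominus\mathcal R(j)$, and $P_j(x+e)\le P_{j+1}(x)$ for $e\in\mathcal F(j)$ and $j<M$.

One may simply take $P_j=0$ on $\mathcal X\ominus\mathcal R(j)$. A smooth alternative is given in Remark 3.

**Assumption 3 (Admissible contraction).** There are $\omega\in(0,\infty]$, $L>0$ and $\psi\in\mathcal K_\infty$ with the following property. For every $x$ in $\Omega=\{x\in\mathcal X:\Gamma(x)\le\omega\}$ there are $\mathbf u\in\mathcal U^M$ and times $0<q_1<\dots<q_m$ such that

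$$q_i\le iN,\qquad\Gamma(\hat x_{q_i})\le\gamma^i\Gamma(x),\qquad\psi(J_{q_m})\le L\Gamma(x),\qquad P_j(\hat x_j)=0\ \text{ for }1\le j\le q_m.$$

**Remark 2.** For $m=1$ this is the contractivity assumption of [2], required only on $\Omega$, with two additions. The trajectory must incur no constraint penalty, and its cost must be small near the origin. By concatenating contractions, every plant in $\mathcal C(N,\gamma)$ satisfies Assumption 3 for all $m$, with $P_j=0$, $\omega=\infty$, $\psi(s)=s$ and constant $L/(1-\gamma)$.

### 3.2 Controller formulation

Fix $\theta>0$, $p>0$ and $\rho\in(0,1)$. We extend (1) to

$$c_q(x,\mathbf u)=\Gamma(\hat x_q)+\theta\psi(J_q)+\sum_{j=1}^qP_j(\hat x_j),\qquad 0\le q\le M.$$

The controller applies the first input of any solution of

$$V^*(x)=\min_{\mathbf u\in\mathcal U^M}V(x,\mathbf u),\qquad V(x,\mathbf u)=\Big(\sum_{q=1}^M\rho^{q-1}c_q(x,\mathbf u)^{-p}\Big)^{-1/p}.\tag{2}$$

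The minimum is attained by lower semicontinuity, and the problem is called feasible if it is finite. The aggregator in (2) has order $p$. A constraint violation at step $j$ removes only the terms with $q\ge j$, so the prediction need not be admissible to its end.

**Remark 3.** Let $\mathcal X=\{x:h_i^\top x\le1\ \forall i\}$ be a polytope. One can take

$$P_j(x)=\sum_iB\Big(1-h_i^\top x-\max_{e\in\mathcal R(j)}h_i^\top e\Big),$$

where $B$ is nonincreasing, infinite on $(-\infty,0]$, smooth on $(0,\infty)$, equal to $e^{1/s}$ near $0$, and zero beyond a small margin. If $f,\ell,\Gamma,\psi$ are smooth, all derivatives of $c_q^{-p}$ tend to zero as a constraint boundary is approached. For $x\ne0$, problem (2) then maximizes the smooth function $V^{-p}$ over $\mathcal U^M$.

Define

$$\beta=\Big(\sum_{i=1}^m\rho^{iN-1}(\gamma^i+\theta L)^{-p}\Big)^{-1/p},\qquad\mu=(\rho+\beta^p)^{1/p},\qquad\eta=\rho^{-(M-1)/p}.$$

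Let $\sigma\in\mathcal K$ be such that replacing the initial state $f(x,u_0,0)$ by $f(x,u_0,w)$ changes $\Gamma(\hat x_q)+\theta\psi(J_q)$, evaluated along $\mathbf u^+$, by at most $\sigma(\|w\|)$. We require this for all $x\in\mathcal X$, all $\mathbf u$ and $0\le q<M$. Such a function exists by uniform continuity on compact sets, or trivially if $\mathcal W=\{0\}$.

**Lemma 1 (Bounds on the optimal cost).** Under Assumptions 1–3,

$$V^*(x)\ge(1-\rho)^{1/p}\theta\psi(\alpha(\|x\|))\ \text{ on }\mathcal X,\qquad V^*(x)\le\beta\Gamma(x)\ \text{ on }\Omega.$$

*Proof.* See Appendix A.1.

**Lemma 2 (Shift inequality).** Let Assumptions 1–2 hold, let $x\in\mathcal X$ be feasible, and let $\mathbf u$ be optimal. For every $w\in\mathcal W$ we have $x^+\in\mathcal X$ and

$$\big(V^*(x)+\eta\sigma(\|w\|)\big)^{-p}\le\Gamma(x^+)^{-p}+\rho\,V^*(x^+)^{-p}.\tag{3}$$

*Proof.* See Appendix A.2.

**Theorem 1 (Stability of the fixed-horizon MPC).** Let Assumptions 1–3 hold, and put $\bar w=\max_{w\in\mathcal W}\|w\|$. Suppose that

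1. $\mu<1$;
2. $\mu\eta\sigma(\bar w)\le(1-\mu)\beta\omega$.

Then $\mathcal D=\{x\in\mathcal X:V^*(x)\le\beta\omega\}$ contains $\Omega$, consists of feasible states and is robustly positively invariant. On $\mathcal D$,

$$V^*(x^+)\le\mu V^*(x)+\mu\eta\sigma(\|w\|),\tag{4}$$

and the origin is input-to-state stable.

*Proof.* See Appendix A.3.

The second condition is void when $\omega=\infty$. The first holds for all small $\theta>0$ provided that

$$(1-\rho)\sum_{k=1}^m\rho^{kN-1}G^k>1,\qquad G:=\gamma^{-p}.\tag{5}$$

For $M=N$ and $\rho=1-1/N$, it is exactly

$$(\gamma+\theta L)^p<\frac{(N-1)^{N-1}}{N^N}.\tag{6}$$

Thus the transient constant $L$ affects the choice of $\theta$, but neither the horizon nor the exponent.

## 4 The least nonconvexity of a stabilizing cost

We return to the class $\mathcal C(N,\gamma)$ and the costs (1). The obstruction to stability is a state at which waiting one step is better than every immediate departure. We construct such states on graphs and transfer them to the plane.

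### 4.1 Construction of worst-case plants

A *gain graph* is a finite directed graph with at least two vertices, no parallel edges, an outgoing edge at each vertex, and a gain $a_e>0$ on each edge. A *unit loop* is a loop of gain one. Paths may repeat edges, and $g_j$ denotes the product of the first $j$ gains of a path.

**Lemma 3 (Planar realization).** For every gain graph and horizon $M\ge1$ there is a map $f:\mathbb R^2\times[0,2\pi]\to\mathbb R^2$ that is Lipschitz on bounded sets, positively homogeneous in $x$, and nonzero for $x\ne0$. Each vertex corresponds to a ray, and the following hold with $\Gamma(x)=\|x\|^2$.

1. For each $x$ there is a vertex such that every path from it is matched by inputs giving $\Gamma(\hat x_j)\le g_j\Gamma(x)$ for all $j$.
2. Let $x\ne0$ lie on the ray of a vertex $v$ with a unit loop, and let $\Psi$ be an aggregator. Suppose that every path of length $M$ from $v$ that minimizes $\Psi(g)$ starts with the loop. Then every input sequence minimizing $\Psi\big((\Gamma(\hat x_j)/\Gamma(x))_{j=1}^M\big)$ gives $\hat x_1=x$.

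*Proof.* See Appendix A.4.

For $G>1$, consider the inequalities

$$\tau_j\le\Lambda_j\tau_{j-1}+(\Lambda_j-\Lambda_{j+1})\sum_{k\ge1}G^k\tau_{j-1+kN},\qquad j=1,\dots,M.\tag{7}$$

The unknowns are $\tau\in\Delta$ and $1=\Lambda_1\ge\dots\ge\Lambda_{M+1}=0$. We set $\tau_0=0$ and $\tau_j=\Lambda_j=0$ for $j>M$.

**Lemma 4 (One plant for all aggregators).** Suppose that (7) has no solution for $G=\gamma^{-p}$. Then $\mathcal C(N,\gamma)$ contains a planar plant with $\ell=\Gamma=\|x\|^2$ that has the following property. For every aggregator of order $p$ and every $\theta\ge0$, each circle around the origin contains a state that every optimal first input leaves unchanged.

*Proof.* See Appendix A.5.

### 4.2 The critical order

It remains to decide when (7) is solvable. Define

$$I(\kappa)=\sup_{s>0}\int_0^1s\,e^{(\kappa-s)t}\,dt.$$

This function increases continuously from $1$ to $\infty$ on $[0,\infty)$. Let $\kappa_N$ be the solution of $I(\kappa_N)=N$.

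**Lemma 5 (Necessary conditions for solvability).** If (7) has a solution, then:

1. $G\ge N^N/(N-1)^{N-1}$ if $m=1$;
2. $G\ge(1+1/m)^2$ if $N=2$;
3. $G^m\ge N$;
4. $N/G\le I(m\log G)+8(G-1)G^m$ if $N\ge3$ and $G\le9/8$.

*Proof.* See Appendix A.6.

**Theorem 2 (Critical order).** Write $E(N,m)=p^*(N,m,\gamma)\log(1/\gamma)$. For all $N\ge2$, $m\ge1$ and $\gamma\in(0,1)$:

1. $E(N,1)=\log\dfrac{N^N}{(N-1)^{N-1}}$;
2. $E(2,m)=2\log(1+1/m)$;
3. $\log N\le mE(N,m)\le\log\big(2eN\log(eN)\big)$;
4. $\lim_{m\to\infty}mE(N,m)=\kappa_N$.

All the upper bounds are obtained with the discounted harmonic mean (2).

*Proof.* See Appendix A.7.

**Corollary 1 (Convex aggregators fail at every horizon).** For every $N\ge2$, $\gamma\in(0,1)$ and prediction horizon, there is a planar plant in $\mathcal C(N,\gamma)$ on which every quasiconvex aggregator, with every $\theta\ge0$, produces nonzero closed-loop equilibria arbitrarily close to the origin.

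*Proof.* Choose $m$ such that $mN$ is at least the horizon, and regard the aggregator as a function of $mN$ variables. It has every positive order. Apply Lemmas 4 and 5 with any $p>0$ such that $\gamma^{-pm}<N$. ∎

**Remark 4.** The plant and its constant $L$ depend on the horizon, so Corollary 1 is consistent with the long-horizon results of [3, 4, 7]. It also does not exclude a different terminal cost, such as a control Lyapunov function.

## 5 Case studies

### 5.1 The benchmark systems

The nonholonomic and four-tank examples of [2] have reported values $(N,\gamma)=(10,0.2487)$ and $(17,0.0079)$. For these pairs, Theorem 2 gives $p^*\approx2.34$ and $p^*\approx0.79$ at $M=N$. This suggests the exponents $p=3$ and $p=1$. These values of $\gamma$ were estimated by sampling and without state constraints, so they do not by themselves certify Assumption 3.

A local certificate is available for the nonholonomic system

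$$x_1^+=x_1+(1+w)u_1,\qquad x_2^+=x_2+u_2,\qquad x_3^+=x_3+x_1u_2,$$

where subscripts denote components. Put $y=x_3-x_1x_2$, $b=\sqrt{|y|}$ and $a=x_1-b\operatorname{sign}y$. The inputs $(a-x_1,-x_2-b)$ and $(-a,b)$ bring the nominal state to the origin in two steps.

Near the origin, these inputs and states are $O(\|x\|^{1/2})$. With the quadratic costs of [2], and penalties vanishing near the origin, Assumption 3 therefore holds for small $\omega$ with $M=N=2$, $\psi(s)=s^2$ and any $\gamma\in(0,1)$. By (6), maximizing $1/c_1+1/(2c_2)$ gives local input-to-state stability for small $\theta$ and small perturbations.

### 5.2 The two-stage algorithm

The algorithm of [1, 2] first minimizes $\min_{j\le N}\Gamma(\hat x_j)$ and records the minimizing time $q$. It then minimizes $\theta J_q+\xi\min_{j\le q}\Gamma(\hat x_j)$ with $q$ fixed.

**Proposition 1 (The two-stage algorithm can wait forever).** For every $\gamma\in(0,1/2]$ there is an unperturbed three-dimensional Lipschitz plant that meets the hypotheses on the plant in [2, Theorem 2], with $N=3$, and has the following property. From some initial state, the two-stage closed loop satisfies $\|x(k)\|\ge1$ for all $k$, for every $\xi>0$ and every positive sequence $\theta(k)$.

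*Proof.* See Appendix A.8.

Practical stability with an unspecified offset is automatic on a compact invariant set. Proposition 1 shows that the offset of the two-stage algorithm need not vanish with the lower bound $\epsilon$ on $\theta(k)$, contrary to the remark following that theorem.

## 6 Conclusion

Under an admissible contraction assumption, a discounted harmonic mean removes the integer variable, the nonsmooth minimum and the internal state from contraction-based MPC, without lengthening the horizon. Over the class of contractive plants, its threshold exponent is optimal for $M=N$, for $N=2$ with any even horizon, and asymptotically for long horizons.

We have not proved exact optimality for finite $m\ge2$ when $N\ge3$, nor treated the boundary $p=p^*$. The guarantees assume global minimization, and the behavior of local solvers on (2) remains to be studied.

## Appendix A: Proofs

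### A.1 Proof of Lemma 1

For $q\ge1$ we have $c_q\ge\theta\psi(\alpha(\|x\|))$, and $\sum_q\rho^{q-1}\le1/(1-\rho)$. This gives the lower bound.

The sequence of Assumption 3 has $c_{q_i}\le(\gamma^i+\theta L)\Gamma(x)$ and $\rho^{q_i-1}\ge\rho^{iN-1}$. Keeping only these terms in (2) gives the upper bound. ∎

### A.2 Proof of Lemma 2

Some $c_q$ with $q\ge1$ is finite, so $\hat x_1\in\mathcal X\ominus\mathcal R(1)$. Since $x^+-\hat x_1\in\mathcal F(0)\subseteq\mathcal R(1)$, we get $x^+\in\mathcal X$.

Put $d=\sigma(\|w\|)$. If $c_q$ is finite, Assumption 2 gives $P_j(\hat x_j^+)\le P_{j+1}(\hat x_{j+1})$ for $1\le j<q$. Dropping the first stage cost does not increase $\psi(J_q)$. Hence

$$c_{q-1}(x^+,\mathbf u^+)\le c_q(x,\mathbf u)+d,\qquad q=1,\dots,M.$$

As $c_0(x^+,\mathbf u^+)=\Gamma(x^+)$, it follows that

$$\sum_{q=1}^M\rho^{q-1}(c_q+d)^{-p}\le\Gamma(x^+)^{-p}+\rho V^*(x^+)^{-p}.$$

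Suppose $V^*(x)>0$. Each $c_q$ is at least $V^*(x)/\eta$, so $c_q+d\le c_q(1+\eta d/V^*(x))$. The left side is then at least $(V^*(x)+\eta d)^{-p}$.

If $V^*(x)=0$, some $c_q$ vanishes, and the left side is at least $\rho^{M-1}d^{-p}=(\eta d)^{-p}$. ∎

### A.3 Proof of Theorem 1

Lemma 1 gives $\Omega\subseteq\mathcal D$. It also gives $V^*\le\beta\Gamma<\infty$ on all of $\mathcal D$, because $\Gamma>\omega$ on $\mathcal D\setminus\Omega$.

**Cost descent and recursive feasibility.** Let $x\in\mathcal D$ and $T=V^*(x)+\eta\sigma(\|w\|)$. The second condition gives $\mu T\le\beta\omega$.

Suppose that $V^*(x^+)>\mu T$. If $x^+\in\Omega$, then $\beta\Gamma(x^+)\ge V^*(x^+)>\mu T$. Otherwise $\beta\Gamma(x^+)>\beta\omega\ge\mu T$. In both cases the right side of (3) is finite and strictly less than

$$(\beta^p+\rho)(\mu T)^{-p}=T^{-p}.$$

This contradicts (3). Thus $V^*(x^+)\le\mu T\le\beta\omega$, which proves (4) and invariance.

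**Input-to-state stability.** Iterating (4) and using Lemma 1 yields

$$(1-\rho)^{1/p}\theta\psi\big(\alpha(\|x(k)\|)\big)\le\mu^k\beta\bar\alpha(\|x(0)\|)+\frac{\mu\eta}{1-\mu}\,\sigma\Big(\sup_j\|w(j)\|\Big).\qquad∎$$

### A.4 Proof of Lemma 3

Identify $\mathbb R^2$ with $\mathbb C$, and assign equally spaced angles $\vartheta_v\in[0,2\pi)$ to the $d$ vertices. Let $I_v$ be the closed arc of length $2\pi/d$ centered at $e^{i\vartheta_v}$, and let $\delta=\pi/(2d)$.

Choose $0<\underline a\le1\le\bar a$ bounding all the gains, and $K$ such that $K\delta\,\underline a^{M-1}>\bar a^M$. With arc distance on the unit circle, set

$$a(\zeta,u)=\min_{e=(v,v')}\big\{a_e+K\operatorname{dist}(\zeta,I_v)+K|u-\vartheta_{v'}|\big\},\qquad f(x,u)=\|x\|\sqrt{a(x/\|x\|,u)}\;e^{iu},$$

and $f(0,u)=0$. The function $a$ is Lipschitz and at least $\underline a$, so $f$ has the stated regularity. Each step multiplies $\Gamma$ by $a$.

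If the direction of $x$ lies in $I_v$ and $e=(v,v')$ is an edge, the input $\vartheta_{v'}$ leads to the ray of $v'$ with gain at most $a_e$. The arcs cover the circle, which proves part 1. On the ray of $v$ the gain is exactly $a_e$, since all other terms of the minimum exceed $K\delta>\bar a$. Paths are therefore realized exactly from the rays.

Now start on the ray of $v$ and apply arbitrary inputs. Call a state *near* a vertex if its direction is within $\delta$ of that ray. Suppose that a step starts near a vertex and has gain below $K\delta$. The minimizing edge $e=(v',v'')$ must then leave that vertex, and the next state is near $v''$. The gain is at least $a_e$, strictly so unless $u=\vartheta_{v''}$.

If some step has gain at least $K\delta$, all subsequent ratios $\Gamma(\hat x_j)/\Gamma(x)$ with $j\le M$ exceed $\bar a^M$, and we continue the path arbitrarily.

In either case we obtain a path with $\Gamma(\hat x_j)\ge g_j\Gamma(x)$ for $1\le j\le M$. All these inequalities are strict unless $u_0$ is the angle of the second vertex of the path. For optimal inputs the path must be optimal, and the inequalities cannot all be strict. Under the hypothesis of part 2, this gives $u_0=\vartheta_v$ and $\hat x_1=x$. ∎

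### A.5 Proof of Lemma 4

For $r\in\mathbb R^M$ and $i=1,\dots,M$, define

$$(A_ir)_j=\begin{cases}r_{j+1},&j<i,\\ G^kr_i,&j=i-1+kN,\ k\ge1,\\ 0,&\text{otherwise.}\end{cases}$$

**A finite family of maneuvers.** For $\lambda\in\Delta$, put $\Lambda_j=\sum_{i\ge j}\lambda_i$. The coefficient of $r_j$ in $\sum_i\lambda_i\tau^\top A_ir$ is the right side of (7). Since (7) has no solution, the minimax theorem gives, for every $\tau\in\Delta$, a vector $r\ge0$ such that

$$\tau^\top A_ir<\tau^\top r\quad\text{for all }i.$$

By perturbing and scaling, we may take $r>0$ and $r_1=1$. These conditions are convex in $r$ and open in $\tau$. A partition of unity therefore provides a continuous choice $r(\tau)$.

By compactness, there are $t\in(0,1)$ and $\varepsilon>0$ such that

$$t^{-1}\tau^\top A_ir(\tau)+\varepsilon<t\,\tau^\top r(\tau)\quad\text{for all }\tau,i.\tag{8}$$

Round each coordinate of $r(\tau)$ up to an integer power of $t$. The result $\tilde r(\tau)$ satisfies $r\le\tilde r\le r/t$ and $\tilde r_1=1$, and it takes finitely many values.

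**The graph.** For a large $D$, build the following graph.

- A cycle $o_1\to\dots\to o_N\to o_1$ has gain $\gamma/D$ on the edge into $o_N$, gain $D$ on the edge into $o_1$, and gain one elsewhere.
- Each value $\tilde r$ has its own chain $s_1\to\dots\to s_M$. The edge $s_j\to s_{j+1}$ has gain $(\tilde r_j/\tilde r_{j+1})^{1/p}$, and $s_1$ has a unit loop.
- One further vertex $s_0$ has a unit loop.
- Every vertex outside the cycle has an edge of gain $D$ to $o_1$.

From each vertex there is a path of length $N$ with total gain $\gamma$. By part 1 of Lemma 3 and finiteness of the graph, the realized plant belongs to $\mathcal C(N,\gamma)$.

Along a path, $c_q/\Gamma(x)=g_q+\theta(1+g_1+\dots+g_{q-1})$. Consequently $\Phi(c)$ is an aggregator as a function of $g$. Call $R=(c/\Gamma(x))^{-p}$ the reward vector of the path.

Consider the path that takes the loop at $s_1$ once and then follows the chain. Its reward vector is $\tilde r$ when $\theta=0$. Choose $\theta_0>0$, independently of $D$, such that this vector is at least $t\tilde r$ for every chain and every $\theta\le\theta_0$.

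A path from $s_1$ that does not start with the loop follows the chain to some $s_i$ and then enters the cycle. For this path, $R\le g^{-p}$, and $g^{-p}\to A_i\tilde r$ as $D\to\infty$. Fix $D\ge M+1/\theta_0$ so large that all these paths satisfy

$$R\le A_i\tilde r+\varepsilon\mathbf 1.\tag{9}$$

The plant is now fixed. Take any $\Phi$ of order $p$, any $\theta\ge0$ and any level $\Gamma_0>0$.

**Case $\theta>\theta_0$.** Repeating the loop at $s_0$ gives $c_q/\Gamma_0=1+q\theta$. Leaving at once gives $c_1/\Gamma_0=D+\theta$, and $c_q/\Gamma_0>\theta D>1+M\theta$ for $q\ge2$. Leaving is worse in every coordinate, so part 2 of Lemma 3 applies at $s_0$.

**Case $\theta\le\theta_0$.** Put $H(R)=\Phi(\Gamma_0R^{-1/p})$ and

$$\mathcal N(R)=\{\tau\in\Delta:\ \tau^\top R'\ge\tau^\top R\ \text{ whenever }H(R')<H(R)\}.$$

The set $\{R'>0:H(R')<H(R)\}$ is nonempty, open and convex. It excludes $R$ and is preserved by increasing coordinates. Separation therefore shows that $\mathcal N(R)$ is nonempty. This set is convex, and $\mathcal N$ has a closed graph because $H$ is continuous.

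Kakutani's theorem gives $\tau\in\Delta$ with $\tau\in\mathcal N(t\,r(\tau))$. Consider the chain of $\tilde r(\tau)$. By (8) and (9), each path leaving $s_1$ at once satisfies $\tau^\top(sR)<t\,\tau^\top r(\tau)$ for some $s>1$. Hence

$$H(R)>H(sR)\ge H(t\,r(\tau))\ge H(t\,\tilde r(\tau)).$$

The path that waits once costs at most $H(t\,\tilde r(\tau))$. Part 2 of Lemma 3 thus applies at $s_1$. ∎

### A.6 Proof of Lemma 5

Put $b_j=\sum_{k\ge0}G^k\tau_{j+kN}$ for $j\ge0$. Then $\tau_j=b_j-Gb_{j+N}$ and $b_0=Gb_N$, and (7) becomes

$$b_j-Gb_{j+N}\le\Lambda_jb_{j-1}-G\Lambda_{j+1}b_{j+N-1}.\tag{10}$$

The numbers $e_j=\Lambda_jb_{j-1}-b_j$ vanish for $j>M$ and satisfy $e_j\ge Ge_{j+N}$. Therefore

$$b_j\le\Lambda_jb_{j-1}\quad\text{for all }j\ge1.\tag{11}$$

In particular $b_0>0$, and so $b_N>0$.

**Part 1.** Here (7) gives $\tau_1\le(1-\Lambda_2)G\tau_N$ and $\tau_j\le\Lambda_2\tau_{j-1}$ for $j\ge2$. Thus $\tau_1>0$ and

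$$1\le G(1-\Lambda_2)\Lambda_2^{N-1}\le G\,(N-1)^{N-1}/N^N.$$

**Part 2.** Multiply (10) by $G^{j-1}b_j$ and sum over $j$. For $N=2$, the right side telescopes to $b_0b_1=Gb_1b_2$. With $y_j=G^{(j-1)/2}b_j$, we obtain

$$\tfrac12(y_1^2+y_2^2)+\tfrac12\sum_{j=1}^{2m}(y_j-y_{j+2})^2\le\sqrt G\,y_1y_2.$$

The $m$ differences with odd index sum to $y_1$, and those with even index sum to $y_2$. By Cauchy–Schwarz, the left side is at least $\frac12(1+1/m)(y_1^2+y_2^2)$. The right side is at most $\frac12\sqrt G(y_1^2+y_2^2)$. Since $y_2>0$, the claim follows.

**Part 3.** Put $X_k=\Lambda_{kN+1}^N$, so that $X_0=1$ and $X_m=0$. Iterate (7) over $j=(k-1)N+1,\dots,kN$. By (11), the last term at index $j$ contributes to $\tau_{kN}$ at most

$$G(\Lambda_j-\Lambda_{j+1})\Lambda_{j+1}^{kN-j}b_{j+N-1}\le G(\Lambda_j-\Lambda_{j+1})\Lambda_{j+1}^{N-1}b_{kN}\le\frac GN(\Lambda_j^N-\Lambda_{j+1}^N)b_{kN}.$$

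It follows that

$$\tau_{kN}\le X_{k-1}\tau_{(k-1)N}+\frac GN(X_{k-1}-X_k)b_{kN}.\tag{12}$$

Sum over $k=1,\dots,m$ and use $b_{kN}\le G^{m-1}\sum_{l\ge k}\tau_{lN}$. This gives $S\le(G^m/N)S$, where $S=\sum_k(1-X_k)\tau_{kN}$. At the first $k$ with $\tau_{kN}>0$, inequality (12) forces $X_k<1$. Hence $S>0$ and $G^m\ge N$.

**Part 4.** We reduce (12) to a scalar recursion, and then replace the sequence $X_k$ by a constant.

Put $\nu=N/G\ge8/3$, and let $K\le m$ be the last index with $b_{KN}>0$. For $1\le k\le K$, define

$$v_k=\tau_{kN}/b_{kN},\qquad z_k=\nu(1-v_k)-X_k.$$

Then $v_K=1$, so $z_K\le0$. Using $Gb_{(k+1)N}=(1-v_k)b_{kN}$, inequality (12) gives $z_1\ge\nu-1$ and, for $k<K$,

$$z_{k+1}\ge T(z_k,X_k),\qquad T(z,X):=\nu+(N-1)X-\frac{N\nu X}{z+X}.$$

For $z>0$, the function $T$ is nondecreasing in $z$ and convex in $X\in[0,1]$. Its minimizer in $X$ is the projection of $\sqrt{N\nu z/(N-1)}-z$ onto $[0,1]$. Since $N\ge3$, this minimizer is nonincreasing in $z$ for $z\ge3\nu/8$.

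Set $\tilde z_1=\nu-1$ and $\tilde z_{k+1}=\min\{\tilde z_k,T(\tilde z_k,X_k)\}$. Stop at the first $l$ with $\tilde z_l\le3\nu/8$. Induction gives $\tilde z_k\le z_k$, so $2\le l\le K$.

For $k<l$, the minimizers $\xi_k$ of $T(\tilde z_k,\cdot)$ are nondecreasing, while the $X_k$ are nonincreasing. The closed intervals with endpoints $\xi_k,X_k$ therefore intersect pairwise, and have a common point $X$. Convexity gives

$$T(\tilde z_k,X)\le T(\tilde z_k,X_k),\qquad k<l.$$

Consider the orbit $y_1=\nu-1$, $y_{k+1}=T(y_k,X)$. We must have $y_2<y_1$, since otherwise $\tilde z_k$ would be constant. The orbit is thus nonincreasing, and $y_k\le\tilde z_k$, up to the first index $l'\le l$ with $y_{l'}\le3\nu/8$.

The numbers $a_k=1-(y_k+X)/\nu$ satisfy

$$a_1=\frac{1-X}{\nu},\qquad a_{k+1}=\frac{GXa_k}{1-a_k},\qquad a_{l'}\ge\frac14.$$

From $a_2>a_1$ we get $0<X<1$ and $GX>1-a_1$, whence $1-X<2(G-1)$. Iterating $1/a_k=1+GX/a_{k+1}$ now gives

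$$\nu\le(1-X)\sum_{k=0}^{m-1}(GX)^k+8(G-1)G^m.$$

Finally, write $X=e^{-s/m}$. Then $(1-X)X^k=\int_{k/m}^{(k+1)/m}se^{-st}\,dt$, and $G^k\le e^{tm\log G}$ on this interval. The first term on the right is therefore at most $I(m\log G)$. ∎

### A.7 Proof of Theorem 2

**Lower bounds.** By Lemma 4, an order $p$ is insufficient when (7) has no solution for $G=\gamma^{-p}$. All smaller orders are then insufficient too. Parts 1–3 of Lemma 5 give the first three lower bounds.

Let $N\ge3$, $0<\kappa<\kappa_N$ and $G=e^{\kappa/m}$. The inequality in part 4 of Lemma 5 fails for all large $m$. Hence $\liminf_m mE(N,m)\ge\kappa_N$.

For $N=2$, the limit follows from part 2, because $I(2)=2$. Indeed, the integral equals $2$ at $s=2$, and is at most $2$ elsewhere by the inequality $|\tanh z|\le|z|$ with $z=1-s/2$.

**Upper bounds.** By Theorem 1 and Remark 2, an order is sufficient whenever (5) holds for some $\rho$.

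1. For $m=1$, take $\rho=1-1/N$.
2. For $N=2$, take $\rho=m/(m+1)$. The left side of (5) is $m^{-1}\sum_k(G\rho^2)^k$, which exceeds one when $G>(1+1/m)^2$.
3. Take $\rho=1-1/M$, so that $\rho^{M-1}>1/e$. Put $A=eN$ and $G^m=2A\log A$. The left side of (5) exceeds
$$\frac1A\int_0^1G^{mt}\,dt=\frac{2A\log A-1}{A\log(2A\log A)}.$$
This is at least one, because $A\log\big(A/(2\log A)\big)\ge1$ for $A\ge2e$.
4. For $\kappa>\kappa_N$, choose $s$ with $\int_0^1se^{(\kappa-s)t}dt>N$. Take $G=e^{\kappa/m}$ and $\rho=e^{-s/M}$. As $m\to\infty$, the left side of (5) tends to this integral divided by $N$. ∎

### A.8 Proof of Proposition 1

Take a vertex $s$ with a unit loop, and edges

$$s\to t_1\to t_2\to t_3\to t_1$$

with respective gains $\gamma$, $2/\gamma$, $1$ and $\gamma^2/2$. Realize this graph by Lemma 3 with $M=3$ and state $y\in\mathbb R^2$. Add the scalar state $z^+=\sqrt\gamma\,z$, and put $\ell=\Gamma=\|y\|^2+z^2$. Every vertex has a path of length three with gain $\gamma$, so the plant is contractive.

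To obtain compact constraints, project $y^+$ radially onto a disc of radius $R$, larger than every norm reachable within three steps from the unit circle. The projection preserves contractivity, by homogeneity. The product $\mathcal X$ of this disc and $[-R,R]$ is invariant. The hypotheses of [2] hold with trivial tubes, invariant set $\mathcal X$, $\omega=R^2$ and $\Gamma_{\max}=2R^2$.

Start with $\|y\|=1$ on the ray of $s$ and $0<|z|\le R$. The paths from $s$ have gain vectors

$$(\gamma,2,2),\qquad(1,\gamma,2),\qquad(1,1,\gamma),\qquad(1,1,1).$$

By the domination established in Appendix A.4, every input sequence gives $\Gamma(\hat x_j)\ge\gamma+\gamma^jz^2$. The first-stage minimum is therefore $\gamma+\gamma^3z^2$, and it is attained only at time three.

Up to a constant, the second-stage cost is the aggregator

$$\theta(g_1+g_2)+\xi\min_j(g_j+\gamma^jz^2).$$

The path $(1,1,\gamma)$ costs strictly less than $(\gamma,2,2)$, which is the only path that leaves at once. Lemma 3 gives $y^+=y$. Since $z^+\ne0$, the argument repeats at every step. ∎
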